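\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{algorithm}{{\itshape Algorithm}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Prob}{pr}

\title{Non-Restarting CUSUM Charts and the False Discovery Rate\\ for the Current State of a Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-restarting cumulative sum (CUSUM) chart keeps signalling for a while after its stream has returned to control. The false discovery rate (FDR) guarantee of Gandy and Lau does not count these signals as false. We extend their theorem to a bound that counts every signal from a currently in-control stream. The bound holds for any number of streams and at any fixed time. It needs an upper bound on the rate of recovery and a stochastic lower bound on the out-of-control observations, but no model for when streams go out of control. For loglikelihood charts it is asymptotically sharp, and it shows that a high upper boundary is harmful. We therefore let the boundary float with the signalling threshold. When recoveries are slow enough, this controls the FDR at a prescribed level in finite samples. Among all procedures that do so, its detection delay and the exponent of its miss probability are both optimal to first order.
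\end{abstract}

\section{Introduction}
The cumulative sum (CUSUM) chart of \citet{page} collects evidence that observations $X_1,X_2,\dots$ have moved from an in-control density $f_0$ to an out-of-control density $f_1$. It is given by
\[
S_t=\max(S_{t-1}+Z_t,0),\quad S_0=0,\quad Z_t=\log\{f_1(X_t)/f_0(X_t)\},
\]
and large values of $S_t$ trigger a signal.

Some monitored units, such as hospitals, carry on after a signal and may later recover. For $N$ such streams, \citet{GL} let each chart run on, cap it at a boundary $h$, and apply the procedure of \citet{BH} at each time. Their main theorem gives control of the false discovery rate (FDR) when a signal counts as false only if the stream has been in control since its chart was at 0. A signal from a stream that has recovered, but whose chart has not yet come down to 0, counts as correct. They remark that one would ideally call a signal false whenever the stream is in control at that moment. They expect the resulting FDR to depend on the speed of switching, and leave its study open.

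In this paper we answer that question. Suppose that an out-of-control stream recovers with probability at most $\alpha$ per step. Theorem~\ref{thm:main} bounds the FDR of their algorithm for a range of null hypotheses. One end of the range gives back their theorem and the other is the ideal definition. Theorem~\ref{thm:sharp} shows that, under the ideal definition and at nominal level $q$, the worst-case FDR for large $h$ is
\[
1-(1-q)\exp(-\alpha h/I_0)+o(1),
\]
where $-I_0$ is the in-control mean of $Z_t$. Since $h$ has to grow if rare changes among many streams are to be found, we also propose a floating boundary. Its FDR bound does not depend on how high the threshold is (Theorem~\ref{thm:float}), and it is optimal to first order in two senses (Theorem~\ref{thm:opt}). A weaker bound persists when the signals themselves influence the switching (Theorem~\ref{thm:feedback}).

Most later work on error control for multiple streams allows one change per stream, so that the null hypothesis is that no change has yet occurred. This applies to the Bayesian procedures of \citet{CL} and to the e-value procedures of \citet{Lee} and \citet{DR}. \citet{LG} do allow repeated switching and prove that non-restarting charts are optimal, for one stream under run length constraints. \citet{Ross} computes the posterior probability that one stream is currently in control, given priors for the durations and the shifts. \citet{SC} control the FDR for the states of a hidden Markov model, exactly if the model is known and asymptotically if it is estimated. We know of no earlier FDR bound for CUSUM signals under the ideal definition.

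Our contributions are this bound, its sharpness, and an optimal way of meeting a prescribed level. The main idea is to compare a signal from a recovered stream with the correct signal it would have given had it not recovered. False signals of this kind are then bounded by a multiple of the correct ones, however rare the latter are.

\section{CUSUM Charts with a Fixed or Floating Upper Boundary}\label{sec:charts}
As in \citet{GL}, a stream of increments $Z_1,Z_2,\dots$ is monitored by
\begin{equation}\label{eq:chart}
S_t=\varphi[\min\{\max(S_{t-1}+Z_t,0),h\}],\quad S_0=0,
\end{equation}
where $\varphi:[0,h]\to[0,h]$ is non-decreasing. The in-control distribution $F_t^*$ of $Z_t$ is known. We also fix a distribution $G_t$, which describes the smallest change of interest.

By the \emph{loglikelihood case} we mean that $\varphi(x)=x$ and that $F_t^*=F^*$ and $G_t=G$ are the distributions of $\log(f_1/f_0)$ under $f_0$ and $f_1$. Here $f_0$ and $f_1$ are distinct and mutually absolutely continuous, so $dG/dF^*(z)=e^z$. We assume that $F^*$ and $G$ have finite means, $-I_0<0$ and $I_1>0$.

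To describe the floating boundary, fix $t$ and look backwards in time. For $d\ge0$ let
\[
W_0=0,\quad W_k=Z_t+\dots+Z_{t-k+1},\quad T_d=\min\{k:W_k<-d\},
\]
with $\min\emptyset=\infty$. Take $\varphi(x)=x$ and $h=b+d$ with $b>0$. For $0<y\le h$, the event $S_\nu\ge y$ is the same as $S_{\nu-1}\ge y-Z_\nu$. The latter is certain if $y-Z_\nu\le0$ and impossible if $y-Z_\nu>h$. Iterating $k\le t$ times gives
\begin{equation}\label{eq:dual}
\{S_t\ge b\}=\{W_j\ge b\text{ for some }j\le k\text{ with }j<T_d\}\cup\{T_d>k,\ S_{t-k}+W_k\ge b\}.
\end{equation}
This is the classical duality between reflecting and absorbing barriers \citep{Siegmund}. Define
\[
B_t=\max\{W_j:0\le j\le t,\ j<T_d\}.
\]
By \eqref{eq:dual} with $k=t$, for every $b>0$,
\begin{equation}\label{eq:float}
B_t\ge b\quad\text{if and only if}\quad S_t\ge b\text{ for the chart with boundary }h=b+d.
\end{equation}
Comparing $B_t$ with a threshold thus amounts to running a chart whose boundary lies $d$ above that threshold. \citet{LG} consider a boundary at a set distance above a fixed threshold. The statistic $B_t$ keeps the distance constant when the threshold depends on the data.

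\section{False Discovery Rate}
\subsection{Switching Between States}\label{sec:model}
Let $\theta_t=1$ if the stream is out of control at time $t$ and $\theta_t=0$ otherwise, with $\theta_0=0$. Let $(\theta_t,Z_t)$ be adapted to a filtration $(\mathcal F_t)$. For some $\alpha\in(0,1)$ and all $t$, we assume the following.
\begin{enumerate}
\item[(A1)] Given $\mathcal F_{t-1}$ and $\theta_t=0$, the increment $Z_t$ has distribution $F_t^*$.
\item[(A2)] Given $\mathcal F_{t-1}$ and $\theta_t=1$, it is stochastically at least as large as $G_t$.
\item[(A3)] $\Prob(\theta_t=0\mid\mathcal F_{t-1})\le\alpha$ on $\{\theta_{t-1}=1\}$.
\end{enumerate}
The states need not be Markov and may respond to the past observations of the stream. A stream may go out of control at any time and any number of times. We call the switching \emph{exogenous} if the states and distributions are fixed or drawn first, and the increments are then independent. This is the setting of \citet{GL}.

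Except in Section~\ref{sec:feedback}, we observe $N$ independent streams $(\theta_{i,t},Z_{i,t})$, each satisfying (A1)--(A3), and we call any such model \emph{admissible}. Our upper bounds on the FDR also hold for mixtures of admissible models, so common causes may put many streams out of control together.

Some restriction like (A3) is unavoidable. Suppose that stream 1 alone is out of control, with distribution $G$, up to time $t$. If it could recover with certainty at time $t$, then FDR control at level $q^*$ under the ideal definition would limit its signalling probability in that scenario to $q^*$. The two scenarios differ in one observation. So the stream could never be detected with more than the power of a level $q^*$ test based on one observation.

\subsection{Algorithms}
Given $p$-values $P_{(1)}\le\dots\le P_{(N)}$, the procedure of \citet{BH} at level $q\in(0,1)$ rejects the $R$ smallest, where $R$ is the largest $j$ with $P_{(j)}\le qj/N$, or 0 if there is none. If $V$ of the rejected hypotheses are true, the FDR is $E(Q)$ with $Q=V/R$. Throughout, $0/0=0$. A star marks a statistic computed from a stream that is always in control.

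\begin{algorithm}[Fixed boundary; \citealp{GL}]\label{alg:fixed}
Let $P(b)=\Prob(S_t^*\ge b)$ and $P_{i,t}=P(S_{i,t})$. Signal the streams rejected by the above procedure at level $q$.
\end{algorithm}

\begin{algorithm}[Floating boundary]\label{alg:float}
Let $P(b)=\Prob(B_t^*\ge b)$ and $P_{i,t}=P(B_{i,t})$. Signal the streams rejected by the above procedure at level $q$.
\end{algorithm}

By \eqref{eq:float}, both tail probabilities are those of a chart \eqref{eq:chart}. They can be evaluated by the Markov chain method of \citet{BE}, exactly so if the chart takes finitely many values.

\subsection{Null Hypothesis: In-Control for the Last $\ell$ Steps or Since Visiting 0}
For $1\le\ell\le t$ define
\[
H_{i,t}^\ell=\{\text{for some }\tau\in\{0,\dots,t-1\}:\ \theta_{i,\tau+1}=\dots=\theta_{i,t}=0,\text{ and }S_{i,\tau}=0\text{ or }\tau\le t-\ell\}.
\]
Smaller $\ell$ makes more signals false, and $H_{i,t}^1=\{\theta_{i,t}=0\}$ is the ideal definition.

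Start the chart \eqref{eq:chart} from $s$ at time $t-k$. Let $u_k(s,b)$ be the probability that it is at least $b$ at time $t$ if its increments are independent with distributions $F_\nu^*$. Let $v_k(s,b)$ be the same probability with distributions $G_\nu$. Put
\begin{equation}\label{eq:c}
c_\ell(b)=\sum_{k=\ell}^{t-1}\frac{\alpha}{(1-\alpha)^k}\sup_{0\le s\le h}\frac{u_k(s,b)-u_k(0,b)}{v_k(s,b)},\qquad c_\ell=\sup\{c_\ell(b):P(b)\le q\}.
\end{equation}
These constants involve only known quantities and do not depend on $N$.

\begin{thm}\label{thm:main}
Consider Algorithm~\ref{alg:fixed} in an admissible model, and suppose $c_\ell<\infty$. Let $\pi_i=\Prob(H_{i,t}^\ell)$ if the switching is exogenous and $\pi_i=1$ otherwise. For all $x\in(0,q]$,
\begin{equation}\label{eq:main}
\Prob(P_{i,t}\le x,\ H_{i,t}^\ell)\le x\pi_i+c_\ell\Prob(P_{i,t}\le x,\ \theta_{i,t}=1)\quad(i=1,\dots,N).
\end{equation}
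With $\bar\pi=\sum_i\pi_i/N\le1$, the FDR for the hypotheses $H_{i,t}^\ell$ satisfies
\begin{equation}\label{eq:fdr}
E(Q)\le\frac{q\bar\pi+c_\ell}{1+c_\ell}.
\end{equation}
For $\ell=t$ we have $c_t=0$, and (A2) and (A3) are not needed.
\end{thm}

The proof is in Appendix 1. The null hypothesis of \citet[Theorem 1]{GL} is $H_{i,t}^t\cup\{S_{i,t}=0\}$, and $P_{i,t}=1$ when $S_{i,t}=0$. As $q$ is arbitrary, their theorem follows from the case $\ell=t$, under their assumptions. The case $\ell=1$ answers their question. In particular, the unchanged algorithm keeps level $q$ under the ideal definition whenever $c_1(1-q)\le q(1-\bar\pi)$.

\subsection{Null Hypothesis: In-Control Now}\label{sec:now}
From here on we work in the loglikelihood case, and a signal is false if $\theta_{i,t}=0$. Under $\Prob_0$ and $\Prob_1$, let $(W_k)_{k\ge0}$ be a random walk with step distribution $F^*$ and $G$ respectively. Define
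\[
a_k=\frac{\alpha}{(1-\alpha)^k}\frac{\Prob_0(T_d>k)}{\Prob_1(T_d>k)},\quad C(d)=\sum_{k=1}^\infty a_k,\quad \Gamma_K(d)=\sum_{k=1}^K\frac{\alpha}{(1-\alpha)^k}\Prob_0(T_d>k),
\]
and $\Gamma(d)=\Gamma_\infty(d)=E_0\{(1-\alpha)^{1-T_d}\}-1$. The maximal inequality for the $\Prob_0$-martingale $e^{W_k}$ and the $\Prob_1$-martingale $e^{-W_k}$ gives, for both algorithms,
\begin{equation}\label{eq:ville}
P(b)\le e^{-b},\qquad\psi(d):=\Prob_1(T_d=\infty)\ge1-e^{-d}.
\end{equation}
Also $\psi(d)\ge\psi(0)\ge\Prob_1(W_1>y)(1-e^{-y})$, which is positive for small $y>0$. Clearly
\begin{equation}\label{eq:sandwich}
\Gamma(d)\le C(d)\le\Gamma(d)/\psi(d).
\end{equation}
By Markov's inequality, $\Prob_0(T_d>k)\le e^{d/2}\kappa^k$ with $\kappa=E_0(e^{W_1/2})<1$. So $C(d)$ is finite if $\alpha<1-\kappa$, and is $O(\alpha)$ as $\alpha\to0$ for fixed $d$.

Write $\mathrm{FDR}^{\max}$ for the supremum of $E(Q)$ over all $N$, all $t$ and all admissible models. These include models with very large out-of-control increments.

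\begin{thm}\label{thm:sharp}
For Algorithm~\ref{alg:fixed}, $c_1\le\sup_{0\le d<h}C(d)$ for all $t$. If $h\to\infty$ and $\alpha h\to a\in[0,\infty]$, with $q$ fixed, then
\[
\mathrm{FDR}^{\max}\to1-(1-q)e^{-a/I_0}.
\]
\end{thm}

Thus the nominal level is approached precisely when $h/I_0$, the time needed to descend from the boundary, is negligible compared with $1/\alpha$. However, a stream can be the only one to signal only if $P(h)\le q/N$, which for large $t$ forces $h$ to grow with $N$. The floating boundary removes this conflict.

\begin{thm}\label{thm:float}
Suppose $C(d)<\infty$. For Algorithm~\ref{alg:float}, \eqref{eq:main} and \eqref{eq:fdr} hold with $\ell=1$ and $C(d)$ in place of $c_1$. Moreover,
\[
1-\frac{1-q}{1+\Gamma(d)}\le\mathrm{FDR}^{\max}\le1-\frac{1-q}{1+C(d)}.
\]
In particular, given $q^*\in(0,1)$, if
\begin{equation}\label{eq:level}
q=q^*-(1-q^*)C(d)>0,
\end{equation}
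then $E(Q)\le q^*$ for every $N$, every $t$ and every admissible model.
\end{thm}

By \eqref{eq:ville} and \eqref{eq:sandwich}, the constant $C(d)$ cannot be replaced by anything smaller than $(1-e^{-d})C(d)$. Both theorems are proved in Appendix 2.

\subsection{Missed Signals}
Call a procedure \emph{valid} if it uses the observations up to time $t$, possibly with randomization, and has $E(Q)\le q^*$ in every admissible model for the given $N$ and $t$. It need not be based on CUSUM charts.

\begin{thm}\label{thm:opt}
Fix $q^*,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] In an admissible model with non-random states and distributions, suppose that $m$ streams have been out of control for the last $n$ steps. The expected proportion of them missed by Algorithm~\ref{alg:float} is at most
\begin{equation}\label{eq:miss}
2e^{-d}+2\Prob_1[W_n<\log\{2N/(qm)\}].
\end{equation}
If $d$ is chosen so that $e^{-d}=(1-q^*)^{(1-\varepsilon)I_0/\alpha}$, then $q$ in \eqref{eq:level} has a positive lower limit as $\alpha\to0$.
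\item[(b)] Let $N/m\to\infty$, $n\le t$ and $n\le(1-\varepsilon)\log(N/m)/I_1$. For any valid procedure there are $m$ streams with the following property. If these alone go out of control, with distribution $G$ for the last $n$ steps, the expected proportion of them signalled is at most $q^*+o(1)$.
\item[(c)] Let $\alpha\to0$ and $\alpha t\to\infty$. Suppose one stream is out of control with distribution $G$ from time 1, and the others are always in control. Any valid procedure misses it with probability at least $(1-q^*)^{\{1+o(1)\}I_0/\alpha}$.
\end{enumerate}
\end{thm}

The proof is in Appendix 3. With the choices in (a), Algorithm~\ref{alg:float} is valid for small $\alpha$. As $\alpha\to0$ and $N/m\to\infty$, the bound \eqref{eq:miss} tends to 0 once $n\ge(1+\varepsilon)\log(N/m)/I_1$. This matches (b), and the algorithm does not use $m$. As $n\to\infty$, the bound tends to $2(1-q^*)^{(1-\varepsilon)I_0/\alpha}$, which matches the exponent in (c).

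\subsection{Switching in Response to Signals}\label{sec:feedback}
A signal may prompt an intervention. Since the threshold depends on all streams, interventions make the streams dependent. The next result allows each stream to react to the whole past of the system. Let $g(x)=\int_0^1\min(1,x/y)\,dy$, which equals $x\log(e/x)$ for $x\le1$.

\begin{thm}\label{thm:feedback}
Suppose that all streams satisfy (A1)--(A3) for a common filtration $(\mathcal F_t)$, and that the pairs $(\theta_{i,t},Z_{i,t})$, $i=1,\dots,N$, are independent given $\mathcal F_{t-1}$. Then, for every $N$ and $t$, Algorithm~\ref{alg:float} has
\[
E(Q)\le g(q)+\sum_{k=1}^\infty g(a_k).
\]
\end{thm}

The proof is in Appendix 4. The term $g(q)$, and the argument for it, are those of \citet{Su}. By the geometric bound on $\Prob_0(T_d>k)$, the sum is $O\{\alpha\log(1/\alpha)\}$ for fixed $d$. Any level $q^*$ can therefore be guaranteed when $\alpha$ is small enough.

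\section{Numerical Example}
We evaluate the bounds for $F^*=N(-1/2,1)$, $G=N(1/2,1)$ and $\alpha=0.01$, as in the simulations of \citet{GL} but without rounding.

Let $\gamma<0.02053$ be the smaller root of $E_0(e^{\gamma W_1})=1-\alpha$. Then $e^{\gamma W_k}(1-\alpha)^{-k}$ is a non-negative $\Prob_0$-martingale. The normal distribution has decreasing mean residual life, so $E_0(-d-W_{T_d}\mid T_d)\le E_0(-W_1\mid W_1<0)<1.01$. Optional stopping and Jensen's inequality give
\[
1+\Gamma(d)\le(1-\alpha)e^{\gamma(d+1.01)}.
\]

First take Algorithm~\ref{alg:fixed} with $h=10$ and $q=0.05$. Using \eqref{eq:sandwich} separately on $[0,1]$, $[1,5]$ and $[5,10]$, with $\psi(0)>0.19$, gives $c_1<0.25$. For a lower bound we use Lemma~\ref{lem:lower} below with $b=d=5$ and $K=100$. Wald's identity gives $E_0(T_5)\ge10$, whence $\Gamma_{100}(5)>0.0899$. Altogether,
\[
0.11<\mathrm{FDR}^{\max}<0.24.
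\]
So the FDR can exceed twice its nominal value, but it stays below 0.24 however many streams there are.

Now take Algorithm~\ref{alg:float}. With $d=2$ we get $C(d)<0.062$, so $q=0.04$ guarantees an FDR below 0.1. If instead $\alpha=0.001$, then $\gamma<0.00201$ and $C(10)<0.022$. In that case $d=10$ and $q=0.029$ guarantee an FDR below 0.05, and the first term of \eqref{eq:miss} is below $10^{-4}$. By comparison, the one-observation limit of Section~\ref{sec:model} at level 0.05 is a miss probability of about 0.74.

\section{Discussion}
The worst-case FDR for the current state is governed by the rate of recovery and by the gap between the boundary and the threshold. The rate at which streams go out of control need not be known. A fixed boundary leaves the gap to the data, whereas a floating boundary makes it a design parameter.

The results have limits. They are pointwise in time; \citet{DR} show that FDR control at all stopping times is incompatible with a finite average run length. The bounds $\alpha$ and $G$ must be supplied, and \eqref{eq:level} requires $\alpha$ to be small relative to $q^*$. We do not know whether the logarithmic factors in Theorem~\ref{thm:feedback} are needed, or how best to use an estimate of $\alpha$.

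\appendix
\section*{Appendix 1}
\section*{Proof of Theorem \ref{thm:main}}
Consider one stream, omit $i$, and write $H=H_t^\ell$. We first show that, for every $b$ with $c_\ell(b)<\infty$,
\begin{equation}\label{eq:key}
\Prob(S_t\ge b,\ H)\le\pi P(b)+c_\ell(b)\Prob(S_t\ge b,\ \theta_t=1).
\end{equation}
We repeatedly use that the chart is non-decreasing in its starting value and in each increment.

Take $Z_\nu'\sim F_\nu^*$, independent of each other and of everything else, and include $Z_\nu'$ in the filtration from time $\nu$. Set $Z_\nu^*=Z_\nu$ if $\theta_\nu=0$ and $Z_\nu^*=Z_\nu'$ otherwise. By (A1), $Z_\nu^*$ has distribution $F_\nu^*$ given $(\mathcal F_{\nu-1},\theta_\nu)$. Hence $Z_\nu^*,\dots,Z_t^*$ are independent, and jointly independent of $(\mathcal F_{\nu-1},\theta_\nu)$. Let $S^*$ be the chart driven by $Z^*$. Then
\begin{equation}\label{eq:split}
\Prob(S_t\ge b,\ H)\le\Prob(S_t^*\ge b,\ H)+\Prob(S_t^*<b\le S_t,\ H).
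\end{equation}

The first term is at most $P(b)$. In the exogenous case, condition on the states and distributions. Then $\{S_t^*\ge b\}$ is an increasing event in the independent variables $Z_\nu,Z_\nu'$ and has probability $P(b)$, while $H$ is a decreasing event. By Harris's inequality, an increasing and a decreasing event in independent variables are non-positively correlated \citep[see][]{EPW}. Averaging over the conditioning bounds the first term by $P(b)\Prob(H)$.

For the second term, let $\sigma$ be the last time up to $t$ at which the stream is out of control, or 0 if there is none. If $S_\tau=0$ for some $\tau\in[\sigma,t]$, then $S_\tau\le S_\tau^*$ and the two charts have the same increments after $\tau$, so $S_t\le S_t^*$. On the event in the second term, therefore, $\sigma=t-k$ for some $k$ with $\ell\le k\le t-1$. For $\ell=t$ this is impossible, and \eqref{eq:key} follows from (A1) alone.

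Let $\Lambda_k(s)$ be the value at time $t$ of the chart started from $s$ at time $t-k$ and driven by $Z^*$. Always $\Lambda_k(0)\le S_t^*$, and $S_t=\Lambda_k(S_{t-k})$ if $\sigma=t-k$. So $\{\sigma=t-k,\ S_t^*<b\le S_t\}$ is contained in
\[
\{\theta_{t-k}=1,\ \theta_{t-k+1}=0,\ \Lambda_k(0)<b\le\Lambda_k(S_{t-k})\}.
\]
The random function $\Lambda_k$ is independent of $(\mathcal F_{t-k},\theta_{t-k+1})$. By (A3), this event has probability at most
\begin{equation}\label{eq:stale}
\alpha E[\theta_{t-k}\{u_k(S_{t-k},b)-u_k(0,b)\}]\le\alpha M_k\sup_s\frac{u_k(s,b)-u_k(0,b)}{v_k(s,b)},
\end{equation}
where $M_k=E\{\theta_{t-k}v_k(S_{t-k},b)\}$. Put $v_0(s,b)=1(s\ge b)$. As $v_{k-1}(\cdot,b)$ is non-decreasing, (A2) and then (A3) give
\begin{align*}
E\{\theta_{t-k+1}v_{k-1}(S_{t-k+1},b)\mid\mathcal F_{t-k}\}
&\ge\Prob(\theta_{t-k+1}=1\mid\mathcal F_{t-k})\,v_k(S_{t-k},b)\\
&\ge(1-\alpha)\theta_{t-k}v_k(S_{t-k},b).
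\end{align*}
Thus $M_k\le(1-\alpha)^{-k}M_0$, and $M_0=\Prob(S_t\ge b,\theta_t=1)$. Summing \eqref{eq:stale} over $k$ proves \eqref{eq:key}.

For $x\in(0,q]$, the set $\{b:P(b)\le x\}$ has the form $[b_0,\infty)$ or $(b_0,\infty)$. Taking $b=b_0$ in \eqref{eq:key} in the first case, and letting $b\downarrow b_0$ in the second, gives \eqref{eq:main}.

For \eqref{eq:fdr} we use the standard leave-one-out argument \citep[cf.][]{BY}. Let $R_i\ge1$ be the number of rejections when $P_{i,t}$ is replaced by 0. Stream $i$ is signalled if and only if $P_{i,t}\le qR_i/N$, and then $R=R_i$. As $R_i$ is independent of stream $i$, we may apply \eqref{eq:main} conditionally on $R_i$:
\begin{align*}
E(Q)&=\sum_iE\left\{\frac{1(P_{i,t}\le qR_i/N,\ H_{i,t}^\ell)}{R_i}\right\}\\
&\le q\bar\pi+c_\ell\sum_iE\left\{\frac{1(P_{i,t}\le qR_i/N,\ \theta_{i,t}=1)}{R_i}\right\}\le q\bar\pi+c_\ell\{1-E(Q)\}.
\end{align*}
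The last step holds because a signal with $\theta_{i,t}=1$ is never false. Rearranging completes the proof.

\section*{Appendix 2}
\section*{Proofs of Theorems \ref{thm:sharp} and \ref{thm:float}}
We need three lemmas.

\begin{lem}\label{lem:lr}
For all $k\ge1$ and real $y$,
\begin{equation}\label{eq:lr}
\alpha\Prob_0(T_d>k,\ W_k\ge y)\le a_k(1-\alpha)^k\Prob_1(T_d>k,\ W_k\ge y).
\end{equation}
If $b>0$ and $h=b+d$, then $c_1(b)\le C(d)$.
\end{lem}
\noindent\emph{Proof.} On the first $k$ steps, $\Prob_1$ has density $e^{W_k}$ with respect to $\Prob_0$. Both $e^{W_k}$ and $1(W_k\ge y)$ are non-decreasing functions of $W_k$, so they are non-negatively correlated under $\Prob_0(\cdot\mid T_d>k)$. That is,
\[
\Prob_1(T_d>k,W_k\ge y)\Prob_0(T_d>k)\ge\Prob_1(T_d>k)\Prob_0(T_d>k,W_k\ge y),
\]
which is \eqref{eq:lr}. The first event on the right of \eqref{eq:dual} does not involve $S_{t-k}$. Hence
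\[
u_k(s,b)-u_k(0,b)\le\Prob_0(T_d>k,W_k\ge b-s),\quad v_k(s,b)\ge\Prob_1(T_d>k,W_k\ge b-s).
\]
By \eqref{eq:lr}, the $k$th term of $c_1(b)$ is at most $a_k$. \hfill$\square$

\begin{lem}\label{lem:limit}
If $d\to\infty$ and $\alpha d\to a<\infty$, then $\limsup\{1+\Gamma(d)\}\le e^{a/I_0}$.
\end{lem}
\noindent\emph{Proof.} Fix $\varepsilon>0$ and let $K=\lceil(1+\varepsilon)d/I_0\rceil$. Summing a geometric series gives $1+\Gamma_K(d)\le(1-\alpha)^{-K}\to e^{(1+\varepsilon)a/I_0}$. Since $E_0(e^{W_1})<\infty$, Chernoff's bound gives $\eta>0$, not depending on $d$, such that for $k>K$
\[
\Prob_0(T_d>k)\le\Prob_0\{W_k\ge-kI_0/(1+\varepsilon)\}\le e^{-\eta k}.
\]
As $\alpha\to0$, it follows that $\Gamma(d)-\Gamma_K(d)\to0$. Let $\varepsilon\downarrow0$. \hfill$\square$

\begin{lem}\label{lem:lower}
Let $d\ge0$, $K\ge1$ and $e^{-b}<q(1-\alpha)^K$. For Algorithm~\ref{alg:fixed} with $h=b+d$, and for Algorithm~\ref{alg:float},
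\[
\mathrm{FDR}^{\max}\ge1-\frac{1-q}{1+\Gamma_K(d)-e^{-b}(1-\alpha)^{-K}}.
\]
\end{lem}
\noindent\emph{Proof.} Let $S$ be the chart with boundary $h=b+d$. Since $\Prob_0(W_1>0)>0$, we can choose $t>K$ with $x=\Prob(S_t^*\ge b)>0$. By \eqref{eq:ville}, $x\le e^{-b}$. By \eqref{eq:float}, under either algorithm $S_{i,t}\ge b$ implies $P_{i,t}\le x$.

Independently, make each stream active with probability $\lambda$. Inactive streams are always in control. An active stream is out of control at times $1,\dots,t-K$, and afterwards recovers for good with probability $\alpha$ at each step. Its out-of-control increments are distributed as $\max(Z,h)$ with $Z\sim G$, which keeps its chart at $h$. This model is admissible.

An active stream is still out of control at time $t$ with probability $(1-\alpha)^K$. For $1\le k\le K$, it is last out of control at time $t-k$ with probability $\alpha(1-\alpha)^{K-k}$. In that case, by \eqref{eq:dual}, $S_{i,t}\ge b$ whenever $T_d>k$. So an active stream has $P_{i,t}\le x$ with probability at least
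\[
\rho=(1-\alpha)^K\{1+\Gamma_K(d)\}>x/q.
\]
Let $\lambda_0=x(1-q)/\{q(\rho-x)\}$, which is less than 1. For $\lambda\in(\lambda_0,1)$ we have $(1-\lambda)x+\lambda\rho>x/q$.

Now let $N\to\infty$. With probability tending to one, at least $Nx/q$ of the $p$-values are at most $x$, and then $R\ge Nx/q$. The proportion of streams out of control at time $t$ tends in probability to $\lambda(1-\alpha)^K$. Therefore $\liminf E(Q)\ge1-q\lambda(1-\alpha)^K/x$. As $\lambda\downarrow\lambda_0$ this tends to $1-(1-q)(1-\alpha)^K/(\rho-x)$. Using $x\le e^{-b}$ gives the claim. \hfill$\square$

\medskip
We now prove Theorem~\ref{thm:sharp}. In \eqref{eq:c}, $P(b)\le q$ implies $b>0$, and $c_1(b)=0$ for $b>h$. So the first claim follows from Lemma~\ref{lem:lr}.

Let $a<\infty$. Both $\Gamma$ and $\psi$ are non-decreasing. Splitting the range of $d$ at $h^{1/2}$ and using \eqref{eq:sandwich} gives
\[
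c_1\le\max\left\{\frac{\Gamma(h^{1/2})}{\psi(0)},\ \frac{\Gamma(h)}{1-\exp(-h^{1/2})}\right\}.
\]
By Lemma~\ref{lem:limit}, the first entry tends to 0 and the second has upper limit at most $e^{a/I_0}-1$. Then \eqref{eq:fdr} gives $\limsup\mathrm{FDR}^{\max}\le1-(1-q)e^{-a/I_0}$.

For the reverse inequality, fix $\varepsilon\in(0,1)$ and take $b=h^{1/2}$, $d=h-b$ and $K=\lfloor(1-\varepsilon)h/I_0\rfloor$. The strong law of large numbers gives $\Prob_0(T_d>K)\to1$, so
\[
1+\Gamma_K(d)\ge(1-\alpha)^{-K}\Prob_0(T_d>K)\to e^{(1-\varepsilon)a/I_0},
\]
while $e^{-b}(1-\alpha)^{-K}\to0$. Apply Lemma~\ref{lem:lower} and let $\varepsilon\downarrow0$. The case $a=\infty$ follows because the class of admissible models grows with $\alpha$.

For Theorem~\ref{thm:float}, apply \eqref{eq:key} with $\ell=1$ to the chart with boundary $b+d$. By \eqref{eq:float} and Lemma~\ref{lem:lr}, for every $b>0$,
\[
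\Prob(B_t\ge b,\ \theta_t=0)\le\pi\Prob(B_t^*\ge b)+C(d)\Prob(B_t\ge b,\ \theta_t=1).
\]
The last two paragraphs of Appendix 1 now give \eqref{eq:main} and \eqref{eq:fdr}, and hence the upper bound. Under \eqref{eq:level} that bound equals $q^*$. The lower bound follows from Lemma~\ref{lem:lower} on letting $b\to\infty$ and then $K\to\infty$.

\section*{Appendix 3}
\section*{Proof of Theorem \ref{thm:opt}}
(a) Let $b=\log\{2N/(qm)\}$. The event $\{T_d>n,W_n\ge b\}$ implies $B_t\ge b$ and is increasing in the last $n$ increments. Let $\xi$ be the proportion of the $m$ streams with $B_{i,t}<b$. By (A2) and \eqref{eq:ville}, $E(\xi)\le e^{-d}+\Prob_1(W_n<b)$. Streams with $B_{i,t}\ge b$ have $P_{i,t}\le qm/(2N)$, so they are all signalled if $\xi\le1/2$. The proportion missed is thus at most $2\xi$ in all cases, which proves \eqref{eq:miss}.

For the stated $d$, Lemma~\ref{lem:limit} and \eqref{eq:sandwich} give $\limsup\{1+C(d)\}\le(1-q^*)^{\varepsilon-1}$. Since $1-q=(1-q^*)\{1+C(d)\}$, we obtain $\liminf q\ge1-(1-q^*)^\varepsilon>0$.

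\medskip\noindent
(b) Bounds of this type are familiar in sparse multiple testing \citep[e.g.][]{AC}; we give a direct proof. Let $\Prob_J$ be the admissible model in which exactly the streams in $J$ are out of control, with distribution $G$ for the last $n$ steps. Fix $L>1$ and let $|J|=m$. On $\{R>Lm\}$ we have $Q\ge1-1/L$, so $\Prob_J(R>Lm)\le q^*/(1-1/L)$.

Let $D$ be the set of signals if $R\le Lm$, and the empty set otherwise. For $i\in J$, the density of $\Prob_J$ with respect to $\Prob_{J\setminus\{i\}}$ is $e^{W_n}$, computed from stream $i$. With $y=(1-\varepsilon/2)\log(N/m)$,
\[
\Prob_J(i\text{ is signalled})\le\frac{q^*}{1-1/L}+\Prob_1(W_n>y)+e^y\Prob_{J\setminus\{i\}}(i\in D).
\]
The middle term tends to 0 by the strong law of large numbers. Average over a uniformly chosen $J$ and $i\in J$. Given $J\setminus\{i\}$, the index $i$ is uniform on $N-m+1$ values, and $|D|\le Lm$. So the last term averages to at most $e^yLm/(N-m+1)\to0$. Some $J$ does no better than the average, and $L$ is arbitrary.

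\medskip\noindent
(c) Let $\delta$ be the miss probability and $K=\lceil(1+\varepsilon)\alpha^{-1}\log\{1/(1-q^*)\}\rceil$. Eventually $K<t$. Alter the model so that, after time $t-K$, the stream recovers for good with probability $\alpha$ at each step. The new model is admissible.

Given that the stream is last out of control at time $t-k$, where $1\le k\le K$, the data have density $e^{-W_k}$ with respect to the original model. With $y=(1+\varepsilon)I_0K$, the stream then fails to signal with probability at most
\[
e^y\delta+\Prob_0\left(\min_{j\le K}W_j<-y\right)=e^y\delta+o(1).
\]
If the stream has recovered and signals, then $Q=1$. Validity therefore gives
\[
q^*\ge\{1-(1-\alpha)^K\}\{1-e^y\delta-o(1)\}.
\]
The first factor tends to $1-(1-q^*)^{1+\varepsilon}>q^*$, so $e^y\delta$ is bounded away from 0. Hence $\liminf\alpha\log\delta\ge(1+\varepsilon)^2I_0\log(1-q^*)$. This holds for every $\varepsilon\in(0,1)$, which proves (c).

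\section*{Appendix 4}
\section*{Proof of Theorem \ref{thm:feedback}}
Apply the randomized probability integral transform to $\theta_{i,\nu}$ given $\mathcal F_{\nu-1}$, and to $Z_{i,\nu}$ given $(\mathcal F_{\nu-1},\theta_{i,\nu})$. This yields uniform variables $U_{i,\nu}'$ and $U_{i,\nu}$, which we include in the filtration from time $\nu$. The $2N$ variables at time $\nu$ are independent of each other and of $\mathcal F_{\nu-1}$. Let $Z_{i,\nu}^0$ and $Z_{i,\nu}^1$ be the $U_{i,\nu}$-quantiles of $F^*$ and $G$. By (A1)--(A3),
\begin{itemize}
\item $Z_{i,\nu}=Z_{i,\nu}^0$ if $\theta_{i,\nu}=0$, and $Z_{i,\nu}\ge Z_{i,\nu}^1$ if $\theta_{i,\nu}=1$;
\item stream $i$ can recover at time $\nu$ only if $U_{i,\nu}'\le\alpha$.
\end{itemize}

Let $P_i^*$ be the $p$-value computed from $Z_{i,1}^0,\dots,Z_{i,t}^0$. These $p$-values are independent, with $\Prob(P_i^*\le x)\le x$. The inequality of \citet{Simes} then gives $\Prob(P_{(j)}^*\le xj/N\text{ for some }j)\le x$. Let $V_0$ count the false signals with $P_i^*\le P_{i,t}$. If $V_0/R\ge y>0$, then $P_{(V_0)}^*\le qR/N\le(q/y)V_0/N$. So $\Prob(V_0/R\ge y)\le q/y$, and $E(V_0/R)\le g(q)$.

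Any other false signal comes from a stream last out of control at some time $t-k$, with $1\le k<t$. The maximum defining its $B_{i,t}$ is attained at an index $j>k$, since otherwise $P_i^*\le P_{i,t}$. Let $V_k$ count these signals. It remains to show that $E(V_k/R)\le g(a_k)$.

Fix $k$, condition on $\mathcal F_{t-k}$, and consider only streams with $\theta_{i,t-k}=1$. For $r=0,1$, let $\beta_i^r$ be $\max\{W_j:k\le j\le t,\ j<T_d\}$, computed after replacing the last $k$ increments of stream $i$ by the $Z_{i,\nu}^r$. Here $\max\emptyset=-\infty$. This maximum is non-decreasing in the increments. Put
\[
Y_i^0=\beta_i^0\ \text{ if }U_{i,t-k+1}'\le\alpha,\qquad Y_i^1=\beta_i^1\ \text{ if }U_{i,\nu}'>\alpha\text{ for all }t-k<\nu\le t,
\]
and let each be $-\infty$ otherwise. The pairs $(Y_i^0,Y_i^1)$ are independent, and at most one member of each pair is finite.

If $R>0$, let $\hat b$ be the smallest value of $B_{i,t}$ among the signalled streams. A stream counted by $V_k$ has $Y_i^0\ge\hat b$. A stream with $Y_i^1\ge\hat b$ is out of control at time $t$ and is signalled. Writing $n_r(b)=\#\{i:Y_i^r\ge b\}$, we get
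\begin{equation}\label{eq:sup}
\frac{V_k}{R}\le\sup_{b\in\mathbb R}\frac{n_0(b)}{n_0(b)+n_1(b)}.
\end{equation}

In terms of the $k$ replaced increments, the event $\beta_i^r\ge b$ has the form $\{T_d>k,W_k\ge y\}$, where $y$ depends only on $b$ and the earlier increments. So \eqref{eq:lr} gives
\begin{equation}\label{eq:dom}
\Prob(Y_i^0\ge b)\le a_k\Prob(Y_i^1\ge b)\quad(b\in\mathbb R).
\end{equation}
Moreover, $(1+a_k)\Prob(Y_i^1>-\infty)=(1-\alpha)^k\Prob_1(T_d>k)+\alpha\Prob_0(T_d>k)\le1$. By quantile coupling, independently over $i$, we can therefore increase $Y_i^0$ on the event $\{Y_i^1=-\infty\}$ until \eqref{eq:dom} is an equality for all $b$. This does not decrease the right side of \eqref{eq:sup}.

Now condition on the values $\max(Y_i^0,Y_i^1)$. List the streams with a finite value in decreasing order, breaking ties by index. Along this list, the indicators of $Y_i^0>-\infty$ are independent Bernoulli variables with mean $a_k/(1+a_k)$. The right side of \eqref{eq:sup} is at most their largest running average. Running averages of independent, identically distributed variables form a reverse martingale, so Doob's inequality gives $\Prob(V_k/R\ge y)\le a_k/y$. Integrating over $y\in(0,1)$ and removing the conditioning yields $E(V_k/R)\le g(a_k)$, as required.

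\end{document}
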